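# Differentially private Bayes factors with optimal accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bayes factor computed from confidential data must be privatized before it is reported, and the report is useful only if it stays close to the true value. Chakraborty and Datta proved that a privatized *average of blockwise* log Bayes factors is within $o_p(1)$ of its non-private counterpart. We study the *full-sample* log Bayes factor, without averaging, and determine the smallest error possible under $\varepsilon$-differential privacy. For every model of bounded Rényi diameter, an explicit mechanism has error $O(\log(n\varepsilon)/\varepsilon)$, uniformly over both priors and with no dependence on dimension. This order is optimal. For heavier tails we obtain the minimax rates, and a necessary and sufficient tail condition for consistent release of the average weight of evidence. For Bayes factors based on $z$, $t$, $\chi^2$ and $F$ statistics, we identify every attainable limit law of the error, and hence the exact optimal constants.

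**Keywords:** Bayes factors, Bayes factor consistency, differential privacy, lower bounds, staircase mechanism.

## 1 Introduction

Bayes factors are read on an absolute scale: a value of 3 and a value of 300 lead to different scientific reports. A private Bayesian test should therefore reproduce the weight of evidence in the data, and not merely its sign. This article asks how accurately that can be done. We begin with the required background.

### 1.1 Bayesian hypothesis testing

Let $X_1,\dots,X_n$ be independent observations from a density $p_\theta$, $\theta\in\Theta$. Hypothesis $\mathrm H_k$ is described by a proper prior $\Pi_k$ on $\Theta$, $k=0,1$. The marginal likelihoods and the weight of evidence are
$$
m_k(\mathbf x)=\int\prod_{i=1}^n p_\theta(x_i)\,\Pi_k(d\theta),\qquad L(\mathbf x)=\log \mathrm{BF}_{10}(\mathbf x)=\log\frac{m_1(\mathbf x)}{m_0(\mathbf x)} .
$$
The Bayes factor is consistent if $L\to-\infty$ under $\mathrm H_0$ and $L\to\infty$ under $\mathrm H_1$, in probability.

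### 1.2 Bayes factors based on test statistics

Johnson (2005) placed the prior on the non-centrality parameter of a test statistic. With the moment priors of Johnson, Pramanik and Shudde (2023), the Bayes factors have closed forms. Let $\tau^2=\kappa n$ be the prior scale, with $\kappa>0$ fixed, and put $g=\tau^2/(1+\tau^2)$. For a $\chi^2_k$ statistic equal to $nQ$,
$$
L=-\Big(\frac k2+1\Big)\log(1+\tau^2)+\frac{gnQ}{2}+\log\Big(1+\frac{gnQ}{k}\Big). \tag{1.1}
$$
For an $F_{k,k'}$ statistic $F$, with $Q=kF/(k'+kF)$,
$$
L=-\Big(\frac k2+1\Big)\log(1+\tau^2)-\Big(\frac{k+k'}2+1\Big)\log(1-gQ)+\log\Big(1+\frac{k'gQ}{k}\Big). \tag{1.2}
$$
The two-sided $z$ and $t$ tests are the cases $k=1$. These are the hypergeometric expressions used by Chakraborty and Datta (2024), simplified by
$$
{}_1F_1(a+1;a;y)=e^y(1+y/a),\qquad {}_2F_1(a+1,c;a;y)=(1-y)^{-c-1}\{1+(c/a-1)y\}.
$$

### 1.3 Differential privacy

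**Definition 1** (Dwork et al., 2006). A randomized release $H$ is *$\varepsilon$-differentially private* ($\varepsilon$-DP) if $\mathrm P\{H(\mathbf x)\in E\}\le e^\varepsilon\,\mathrm P\{H(\mathbf x')\in E\}$ for every event $E$ and all $\mathbf x,\mathbf x'$ that differ in one record.

The *sensitivity* of a statistic is its largest change, in $\ell_1$ norm, between two such data sets. Adding Laplace noise of scale $\Delta/\varepsilon$ to a statistic of sensitivity $\Delta$ is $\varepsilon$-DP. Budgets add under adaptive composition.

For a scalar statistic one may instead add $\Delta\xi$, where the law of $\xi$ belongs to
$$
\mathcal N_\varepsilon=\{\nu:\ \nu(E)\le e^\varepsilon\nu(E+s)\ \text{for all Borel } E\subset\mathbb R \text{ and all } |s|\le1\}.
$$
Geng and Viswanath (2016) proved that
$$
\min_{\nu\in\mathcal N_\varepsilon}\int|y|\,\nu(dy)=\frac{e^{\varepsilon/2}}{e^\varepsilon-1}, \tag{1.3}
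$$
and that a law with a staircase-shaped density attains the minimum. We write $[y]_a^b$ for $y$ clipped to $[a,b]$.

### 1.4 Relevant literature

Peña and Barrientos (2024) privatized an average of censored blockwise log Bayes factors and proved consistency in linear models. Chakraborty and Datta (2024) derived the censoring from a mixture prior. They use $M_n=\zeta n$ blocks with Bayes factors $R^{(i)}$, and a censoring level of order $n^\beta$, $0<\beta<1$. For $z$, $t$, $\chi^2$ and $F$ statistics, their main theorem (Theorem 3.3) states that their release differs from $M_n^{-1}\sum_i\log R^{(i)}$ by $o_p(1)$.

That theorem leaves three gaps. First, on the scale of the total weight of evidence the privacy noise has order $n^\beta$. Second, there is no lower bound. Third, the target is not the Bayes factor of the sample, and the difference matters. In the $z$-test with a fixed block size, the mean of $\log R^{(i)}$ is continuous in the true effect, and it is negative at zero by Jensen's inequality. Hence $\sum_i\log R^{(i)}\to-\infty$ under every sufficiently small fixed effect.

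Other work concerns different targets. Smith (2011) preserves the limit distribution of an asymptotically normal statistic. On the scale of $L$ under a fixed alternative, that criterion tolerates an error of $o_p(\sqrt n)$. Canonne et al. (2019), Chen, Pasupathy and Awan (2026) and Jacobsen et al. (2026) use clipped likelihood ratios to optimize sample complexity, power and e-power, respectively. Linder et al. (2025) bound the error for a general statistic through its sensitivity to deletions. To our knowledge, the optimal error for releasing $L$ has not been determined.

Several of our tools are borrowed:

- Bounded or censored likelihoods are used for private posterior sampling by Wang, Fienberg and Smola (2015) and Hu, Williams and Savitsky (2022).
- Extending a statistic from a well-behaved set by McShane's (1934) formula is a standard device in privacy (Kasiviswanathan et al., 2013).
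- Locating the range of the data with a noisy histogram follows Karwa and Vadhan (2018).
- Our finite-sample lower bound uses the coupling method of Acharya, Sun and Zhang (2018).
- Staircase noise is known to be worst-case optimal for means of bounded data; see Kulesza, Suresh and Wang (2024).

### 1.5 Our contributions

The article makes three contributions.

First, we show that composite hypotheses carry no cost in dimension. Clip each likelihood ratio, compute the Bayes factor in the usual way, and add Laplace noise. The result is within $O(\log(n\varepsilon)/\varepsilon)$ of $L$ for *every* pair of priors (Theorem 2.1). The model may be nonparametric, and no smoothness, entropy or prior-mass condition is used.

Second, we treat arbitrary tails (Theorem 2.2). In particular, we find the exact tail condition under which the conclusion of Chakraborty and Datta holds for the full-sample Bayes factor and all priors (Corollary 2.2.1).

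Third, for Bayes factors based on test statistics, we characterize all limit laws of the error that private mechanisms can produce (Theorem 3.1). One linear-time algorithm attains each of them without knowing which hypothesis is true.

Compared with the earlier theorem:

1. The target is the Bayes factor of the whole sample.
2. The error in the total weight of evidence falls from order $n^\beta$ to at most order $\log n$. For the four classical tests it tends to zero under $\mathrm H_0$.
3. The upper bounds are accompanied by lower bounds over all $\varepsilon$-DP mechanisms. For the four classical tests the constants match.

Section 2 develops the general framework, Section 3 treats test statistics, and Section 4 concludes. Proofs are in the supplementary material.

## 2 General framework

Throughout this section the sample space is standard Borel, and $p_\theta(x)$ is positive and jointly measurable. The model, the priors and $\varepsilon$ may depend on $n$.

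### 2.1 Model specification and the clipped Bayes factor

Suppose that, for some $\lambda>0$ and $A\ge1$,
$$
\int p_\theta^{1+\lambda}\,p_{\theta'}^{-\lambda}\le A\qquad\text{for all }\theta,\theta'\in\Theta. \tag{2.1}
$$
This condition involves only pairs of distributions, and it allows unbounded likelihood ratios. Fix any member $p_*$ of the model, and put $r_\theta=p_\theta/p_*$. For $n\varepsilon>1$, define
$$
s=\frac{\lambda^3}{(1+\lambda)^2},\qquad b=\frac{\log(An\varepsilon)}{s},\qquad \tilde r_\theta=\exp\big([\log r_\theta]_{-b}^{b}\big).
$$
The release is
$$
H(\mathbf x)=\log\frac{\int\prod_i\tilde r_\theta(x_i)\,\Pi_1(d\theta)}{\int\prod_i\tilde r_\theta(x_i)\,\Pi_0(d\theta)}+\eta,\qquad \eta\sim\mathrm{Laplace}(0,4b/\varepsilon). \tag{2.2}
$$

**Theorem 2.1.** *The release (2.2) is $\varepsilon$-DP. Under (2.1), for every pair of priors,*
$$
\sup_{\theta\in\Theta}\mathrm E_\theta|H-L|\le\frac{4\log(An\varepsilon)+2}{s\,\varepsilon}.
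$$

For example, let $p_\theta=\mathrm N(\theta,I_d)$, with $\Theta$ of diameter $D$. Then $A=\exp\{\lambda(1+\lambda)D^2/2\}$, whatever $d$ is. The same value serves for random-design regression with standard normal errors, over any class of regression functions of sup-norm diameter $D$.

The theorem does not require the clipping to be inactive for all $\theta$. In the first example, that requirement would force $b$ to grow like $\sqrt d$ when $\Theta$ is a ball. The proof shows instead that *the posterior* rarely visits a $\theta$ at which an observation is clipped.

The blockwise target is a special case. Regard each block statistic as one observation. Let the model consist of its two marginal laws and its sampling laws for effects in a bounded set, and take point priors at the two marginals. For a fixed block size, the log-likelihood ratios are bounded for $t$ and $F$, at most quadratic in $z$, and at most linear in $\chi^2$. So (2.1) holds for small $\lambda$. Theorem 2.1 then approximates $M_n^{-1}\sum_i\log R^{(i)}$ with error $O(\log n/n)$, in place of order $n^{\beta-1}$.

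### 2.2 Properties under arbitrary tails

Call a nonincreasing function $\Lambda:(0,1]\to[1,\infty)$ an *envelope* of the model if
$$
\mathrm P_\theta\Big\{\log\frac{p_\theta(X)}{p_{\theta'}(X)}>\Lambda(u)\Big\}\le u\qquad\text{for all }\theta,\theta'\in\Theta,\ u\in(0,1].
$$
Put $K=\lceil1/\varepsilon\rceil$ and $\Psi(N)=\sum_{j=1}^K\Lambda(j/N)$. Informally, $\Psi(n)$ is the evidence carried by the $K$ most extreme of $n$ observations.

**Theorem 2.2.**

(a) *Let $n\ge K$ and $\alpha\in(0,1)$. For every model with envelope $\Lambda$ and every pair of priors, there is an $\varepsilon$-DP release $H$ such that, for all $\theta$,*
$$
\mathrm P_\theta\Big[\,|H-L|>2\log\frac2\alpha\,\Big\{\Psi\Big(\frac{48n}{\alpha}\Big)+K\log\frac{261\,n}{\alpha K}\Big\}\Big]\le\alpha .
$$

(b) *Let $n\ge16K$. There is a two-point model with envelope $\Lambda$, with point priors, for which every $\varepsilon$-DP release satisfies*
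$$
\max_\theta\ \mathrm P_\theta\Big\{|H-L|\ge\tfrac12\Psi(n/8)-8K-8\varepsilon-10\Big\}\ge e^{-20-16\varepsilon}.
$$

Consider $\varepsilon\le1$, large $n\varepsilon$ and a fixed small error probability. The minimax error then has order
$$
\frac{\log(n\varepsilon)}{\varepsilon}\ \ \text{ if }\Lambda(u)\asymp\log(e/u),\qquad\qquad \frac{(n\varepsilon)^{1/q}}{\varepsilon}\ \ \text{ if }\Lambda(u)\asymp u^{-1/q},\ q>1 .
$$
In these classes, arbitrary priors cost no more than point priors, up to constants. The proof of (b) also shows that the order in Theorem 2.1 is optimal under (2.1), for every fixed $\lambda>0$ and $A>1$.

**Corollary 2.2.1.** *Fix $\varepsilon>0$ and $\Lambda$. The following are equivalent.*

(i) *$u\Lambda(u)\to0$ as $u\downarrow0$.*

(ii) *For every sequence of models with envelope $\Lambda$ and every sequence of prior pairs, there are $\varepsilon$-DP releases with $(H-L)/n\to0$ in probability, uniformly in $\theta$.*

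For unbounded parameter spaces one may integrate over a subset $\Theta'$ only. This changes $L$ by $\log\Pi_1(\Theta'\mid\mathbf x)-\log\Pi_0(\Theta'\mid\mathbf x)$, which is negligible when both posteriors concentrate on $\Theta'$. The next section needs no such restriction.

## 3 Differentially private Bayes factors based on test statistics

Now fix $\varepsilon>0$, and let the observations be i.i.d. from a law $P_n$. Suppose that
$$
L=f_n(S),\qquad S=\sum_{i=1}^nT(X_i)\in\mathbb R^p,
$$
with $p$ fixed. Put $v=\nabla f_n(S)$. To first order, observation $i$ contributes $v^\top T(X_i)$ to $L$. The scale of the problem is the range of these contributions,
$$
W_n=\max_i v^\top T(X_i)-\min_i v^\top T(X_i).
$$

### 3.1 The mechanism

Let $h=\exp\sqrt{\log n}$ and $\rho=(\log n)^{-1/4}$, for $n\ge2$. Thus $h$ exceeds every power of $\log n$ eventually, and $h=n^{o(1)}$.

**Algorithm 1.** *Input:* the data and a noise law $\nu_n\in\mathcal N_{\varepsilon-2\varepsilon/h}$.

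1. Compute $\tilde S=\sum_i[T(x_i)]_{-h}^h+\eta$, clipping coordinatewise. The coordinates of $\eta$ are independent $\mathrm{Laplace}(0,2ph^2/\varepsilon)$.
2. Put $\tilde v=\nabla f_n(\tilde S)$, $u=\tilde v/|\tilde v|$ and $y_i=u^\top T(x_i)$.
3. Divide $[-h,h)$ into $\lceil2h^2\rceil$ equal intervals. Add $\mathrm{Laplace}(0,2h/\varepsilon)$ noise to the number of $y_i$ in each. Take the convex hull of the intervals whose noisy count exceeds $h^2$. Extend it at each end by $\sqrt\rho$ times its length, and call the result $[a,b]$.
4. Draw $\xi\sim\nu_n$ and output
$$
H=f_n(\tilde S)+|\tilde v|\Big\{\sum_i[y_i]_a^b-u^\top\tilde S+(b-a)\xi\Big\}.
$$

If any step is undefined, output $0$.

### 3.2 Limit laws of the error

We make two assumptions.

**(A1)** There is a compact connected set $C\subset\mathbb R^p$, contained in no affine hyperplane, and there are normalizations $Y_i=J_nT(X_i)+j_n$, with $\|J_n\|$, $\|J_n^{-1}\|$ and $|j_n|$ at most a power of $\log n$, such that
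$$
\mathrm P\{\max_i\operatorname{dist}(Y_i,C)\le\rho\}\to1,\qquad \inf_{c\in C}\,n\,\mathrm P(|Y_1-c|\le\rho)\ge h^5\ \text{ for large } n.
$$

**(A2)** For some $\gamma>0$, with probability tending to one, $v\ne0$ and $f_n$ is differentiable with $|\nabla f_n(S+z)-v|\le n^{-\gamma}|v|$ at every $|z|\le n^\gamma$.

Assumption (A1) says that the normalized sample fills a limit set, a notion studied by Davis, Mulrow and Resnick (1988). Assumption (A2) says that a few records cannot change the gradient appreciably.

**Theorem 3.1.**

(a) *For every $\nu\in\mathcal N_\varepsilon$ there are noise laws $\nu_n$, depending only on $(\nu,\varepsilon,n)$, for which Algorithm 1 is $\varepsilon$-DP and, whenever (A1) and (A2) hold,*
$$
(H-L)/W_n\ \Rightarrow\ \nu .
$$

(b) *Assume (A1) and (A2). Let $H$ be any sequence of $\varepsilon$-DP releases, possibly depending on $P_n$. Every subsequential weak limit $\nu$ of $(H-L)/W_n$ on $[-\infty,\infty]$ satisfies $\nu(E)\le e^\varepsilon\nu(E+s)$ for all Borel $E$ and $|s|\le1$. In particular,*
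$$
\liminf_{n\to\infty}\ \mathrm E\,\frac{|H-L|}{W_n}\ \ge\ \frac{e^{\varepsilon/2}}{e^\varepsilon-1}.
$$

Thus the attainable limit laws on $\mathbb R$ are exactly the members of $\mathcal N_\varepsilon$. The constant in (b) is the mean absolute value of the staircase limit provided by (a). The lower bound holds at each data distribution separately, so there is no superefficiency.

Combining (b) with the method of Section 2 gives an exact worst-case constant over all priors and dimensions.

**Corollary 3.1.1.** *Let $p_\theta=\mathrm N(\theta,I_d)$, where $\Theta$ has diameter at most a fixed $D>0$. For each $\nu\in\mathcal N_\varepsilon$ there are $\varepsilon$-DP releases with*
$$
\frac{H-L}{D\sqrt{8\log n}}\Rightarrow\nu,
$$
*uniformly over $d$, both priors and $\theta$. Already for $d=1$ and point priors at distance $D$, no other limit law on $\mathbb R$ is attainable.*

### 3.3 Common test statistics and convergence rates of Bayes factors

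We consider the following tests, with standardized effect size $\delta$.

- **$z$ and $\chi^2$.** Here $X_i\sim\mathrm N(\mu,I_k)$, $Q=|\bar X|^2$ and $\delta=|\mu|$. The weight of evidence is (1.1).
- **$t$.** Here $X_i\sim\mathrm N(\mu,\sigma^2)$, $Q=\bar X^2/\overline{X^2}$ and $\delta=|\mu|/\sigma$. The weight of evidence is (1.2) with $k=1$ and $k'=n-1$.
- **$F$.** Here $X_i$ consists of $k$ covariates and a response, jointly normal. The statistic $Q$ is the coefficient of determination of the regression with intercept, and $\delta^2/(1+\delta^2)$ is its population value. The weight of evidence is (1.2) with $k'=n-k-1$.

The mean and covariance of $X_i$ may depend on $n$, provided that they converge and the limiting covariance is nonsingular. Let $T(x)$ list the monomials in $x$ of degrees one and two.

**Theorem 3.2.** *Assumptions (A1) and (A2) hold for all these tests. Put $\omega=\sqrt{nQ}\,\{1+2/(k+nQ)\}$. Up to a factor $1+o_p(1)$, the scale $W_n$ is as follows.*

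| Test | Under $\mathrm H_0$ | Under a fixed $\delta>0$ |
|---|---|---|
| $z$, $\chi^2$ | $\omega\sqrt{8\log n/n}$ | $\delta\sqrt{8\log n}$ |
| $t$ | $\omega\sqrt{8\log n/n}$ | $\dfrac{\delta^2}{1+\delta^2}\log n$ |
| $F$ | $2\omega\log n/\sqrt n$ | $\dfrac{2\delta}{\sqrt{1+\delta^2}}\log n$ |

Under a fixed alternative, not knowing the variance thus raises the cost of privacy from order $\sqrt{\log n}$ to order $\log n$.

**Corollary 3.2.1.** *Let $H$ be the release of Theorem 3.1(a).*

(i) *Under $\mathrm H_0$, $e^H/\mathrm{BF}_{10}\to1$ in probability, and $H=-(k/2+1)\log n+O_p(1)$.*

(ii) *Under every fixed $\delta>0$, $H/n$ converges in probability to $\delta^2/2$ for $z$ and $\chi^2$, and to $\frac12\log(1+\delta^2)$ for $t$ and $F$.*

(iii) *Along effect sizes $\delta_n$, some $\varepsilon$-DP release $H'$ has $e^{H'}/\mathrm{BF}_{10}\to1$ in probability if and only if $\delta_n\sqrt{\log n}\to0$ for $z$, $\chi^2$ and $t$, or $\delta_n\log n\to0$ for $F$. In that case $H$ has this property.*

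The private Bayes factor is therefore consistent against every fixed alternative, and it accumulates evidence at the non-private rates under both hypotheses.

## 4 Discussion

The error forced by privacy on a Bayes factor is governed by the evidence in the most extreme observations. In Section 2, the dimension of the model and the choice of priors do not enter the bounds. In Section 3, the optimal error is the range of the individual contributions multiplied by staircase noise.

Some limitations remain. The release (2.2) requires two marginal likelihood computations, and Algorithm 1 takes linear time, but we know no efficient version of the mechanism behind Theorem 2.2(a) and Corollary 3.1.1. The exact constants concern fixed $\varepsilon$, and they are approached at a logarithmic rate. We have not tuned Algorithm 1 for moderate samples or studied it numerically. Theorem 3.1 does not cover contingency tables, whose limit set is disconnected. Finally, $e^H$ approximates the Bayes factor of the confidential data. It is not the likelihood ratio of the released output.

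## Supplementary material

### S1 Proofs of the results in Section 2

**Proof of Theorem 2.1.** Changing one record changes the logarithm of each integral in (2.2) by at most $2b$. The sensitivity is thus at most $4b$, which proves privacy.

Fix one of the two priors $\Pi$ and the true value $\theta^\circ$. Put
$$
Z=\int\prod_i r_\theta(X_i)\,\Pi(d\theta),\qquad \tilde Z=\int\prod_i \tilde r_\theta(X_i)\,\Pi(d\theta).
$$
Both are almost surely finite and positive, and $L$ is the difference of the two values of $\log Z$. Write $\langle\cdot\rangle$ and $\langle\cdot\rangle_\sim$ for averages over $\theta$ under the corresponding posteriors.

We have $\tilde Z/Z=\langle\prod_i(\tilde r_\theta/r_\theta)(X_i)\rangle$, and a symmetric formula holds for $Z/\tilde Z$. Jensen's inequality gives
$$
\log\frac Z{\tilde Z}\le\sum_i\big\langle(\log r_\theta(X_i)-b)_+\big\rangle,\qquad 
\log\frac{\tilde Z}Z\le\sum_i\big\langle(-\log r_\theta(X_i)-b)_+\big\rangle_\sim .
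$$
Since $y_+\le e^{sy}/(es)$,
$$
\Big|\log\frac{\tilde Z}Z\Big|\le\frac{e^{-sb}}{es}\sum_i\Big\{\big\langle r_\theta(X_i)^s\big\rangle+\big\langle r_\theta(X_i)^{-s}\big\rangle_\sim\Big\}. \tag{S.1}
$$
We show that each posterior average in (S.1) has expectation at most $A$.

Fix $i$ and condition on the other observations. Let $\pi$ and $\tilde\pi$ be the ordinary and clipped posteriors based on them. These do not depend on $X_i$. Abbreviate $r=r_\theta(X_i)$ and $\tilde r=\tilde r_\theta(X_i)$, and define
$$
U=\pi[r^{1+\lambda}],\qquad V=\pi[r^{-\lambda}],\qquad \tilde V=\tilde\pi[r^{-\lambda}].
$$
Let $\mathrm E_*$ denote expectation over $X_i\sim p_*$. By (2.1) and Fubini's theorem, each of $\mathrm E_*U$, $\mathrm E_*V$, $\mathrm E_*\tilde V$ and $\mathrm E_*r_{\theta^\circ}^{1+\lambda}$ is at most $A$.

As $s\le\lambda$, Jensen's inequality yields
$$
\langle r^s\rangle\le\langle r^\lambda\rangle^{s/\lambda}=\Big(\frac{U}{\pi[r]}\Big)^{s/\lambda}\le U^{s/\lambda}V^{s/\lambda^2}.
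$$
The choice of $s$ makes $\frac1{1+\lambda}+\frac s\lambda+\frac s{\lambda^2}=1$. By Hölder's inequality,
$$
\mathrm E_{\theta^\circ}\langle r^s\rangle\le \mathrm E_*\big[r_{\theta^\circ}U^{s/\lambda}V^{s/\lambda^2}\big]\le A .
$$

For the second average, $\tilde r$ is a nondecreasing function of $r$ and $r^{-s}$ is a decreasing one. Chebyshev's association inequality, followed by Jensen's, gives
$$
\langle r^{-s}\rangle_\sim=\frac{\tilde\pi[\tilde r\,r^{-s}]}{\tilde\pi[\tilde r]}\le\tilde\pi[r^{-s}]\le\tilde V^{s/\lambda}.
$$
By Hölder's inequality, its expectation is at most $A^{1/(1+\lambda)+s/\lambda}\le A$.

Now (S.1) gives $\mathrm E|\log(\tilde Z/Z)|\le 2nAe^{-sb}/(es)=2/(es\varepsilon)$. Add this bound for the two priors to $\mathrm E|\eta|=4b/\varepsilon$, and use $4/e<2$. ∎

The next lemma turns a tail bound for one fresh observation into control of the deletion of every subset.

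**Lemma S1.** *Let $\alpha\in(0,1)$, $b_1\ge\dots\ge b_n>0$ and $B_j=b_1+\dots+b_j$. Suppose that, for all $\theta$, all $j$ and all mixtures $q_0,q_1$ of model densities,*
$$
\mathrm P_\theta\Big\{\Big|\log\frac{q_1(X)}{q_0(X)}\Big|>b_j\Big\}\le\frac{j\alpha}{8n}.
$$
*Then, for each integer $1\le K\le n$, there is a statistic $\hat L$ of sensitivity at most $2b_K$ such that, for all $\theta$,*
$$
\mathrm P_\theta\big(|\hat L-L|>B_K-Kb_K\big)\le\alpha/2 .
$$

*Proof.* For $I\subset\{1,\dots,n\}$, let $L(\mathbf x_{-I})$ be the log Bayes factor of the sample with $I$ deleted. The empty sample has value $0$. Call a nonempty set $I$ *blocked* if
$$
|L(\mathbf x_{-I},x_i)-L(\mathbf x_{-I})|>b_{|I|}\qquad\text{for every } i\in I .
$$
The increment inside the absolute value equals $\log\{q_1(x_i)/q_0(x_i)\}$, where $q_0,q_1$ are the posterior predictive densities given $\mathbf x_{-I}$. Conditionally on $\mathbf X_{-I}$, these are fixed mixtures, and the $X_i$, $i\in I$, are independent. Using $j^j/j!\le e^{j-1}$,
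$$
\mathrm P_\theta(\text{some set is blocked})\le\sum_{j=1}^n\binom nj\Big(\frac{j\alpha}{8n}\Big)^j\le\sum_{j\ge1}e^{j-1}\Big(\frac\alpha8\Big)^j\le\frac\alpha2 .
$$

Let $\mathcal G$ be the set of samples whose subsamples all have finite marginal likelihoods and for which no set is blocked. It does not depend on $\theta$, and it has probability at least $1-\alpha/2$.

If $\mathbf x\in\mathcal G$, every nonempty deleted set $I$ contains an observation whose return changes $L$ by at most $b_{|I|}$. Returning the observations one at a time gives
$$
|L(\mathbf x)-L(\mathbf x_{-I})|\le B_{|I|}\le|I|\,b_K+\Delta,\qquad \Delta=B_K-Kb_K .
$$
Let $d_{\mathrm H}$ be the Hamming distance. If $\mathbf x,\mathbf y\in\mathcal G$, deleting the coordinates where they differ shows that
$$
|L(\mathbf x)-L(\mathbf y)|\le2b_K\,d_{\mathrm H}(\mathbf x,\mathbf y)+2\Delta .
$$
Define
$$
\hat L(\mathbf x)=\Delta+\inf_{\mathbf y\in\mathcal G}\{L(\mathbf y)+2b_K\,d_{\mathrm H}(\mathbf x,\mathbf y)\}.
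$$
This function is finite and has sensitivity at most $2b_K$. On $\mathcal G$ it lies within $\Delta$ of $L$. Its strict sublevel sets are projections of Borel sets, so it is universally measurable. ∎

**Proof of Theorem 2.2(a).** Let $q$ be a mixture of model densities and let $u\in(0,1)$. Markov's inequality gives $\mathrm P_\theta(q/p_\theta>6/u)\le u/6$.

Suppose next that $q(x)<\frac12e^{-\Lambda(u/6)}p_\theta(x)$. Then at least half of the mixing measure is carried by those $\theta'$ with $\log\{p_\theta(x)/p_{\theta'}(x)\}>\Lambda(u/6)$. By Fubini's theorem and Markov's inequality, this event has probability at most $u/3$.

Applying both bounds to $q_0$ and to $q_1$,
$$
\mathrm P_\theta\{|\log(q_1/q_0)|>\Lambda(u/6)+\log(12/u)\}\le u .
$$
So Lemma S1 applies with
$$
b_j=\Lambda\Big(\frac{j\alpha}{48n}\Big)+\log\frac{96n}{j\alpha}.
$$
Since $K!\ge(K/e)^K$ and $96e<261$, we have $B_K\le\Psi(48n/\alpha)+K\log\{261n/(\alpha K)\}$.

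Release $\hat L$ plus $\mathrm{Laplace}(0,2b_K/\varepsilon)$ noise. With probability at least $1-\alpha$, the error is at most
$$
B_K-Kb_K+2Kb_K\log(2/\alpha)\le2\log(2/\alpha)\,B_K .\qquad ∎
$$

**Proof of Theorem 2.2(b).** Put $u_0=8K/n\le1/2$. Let $p_1$ be uniform on $(0,1)$. Let $p_0(x)=e^{-\Lambda(x)}$ on $(0,u_0]$ and $p_0(x)=c$ on $(u_0,1)$, with $c$ chosen to give total mass one. Then $1\le c\le(1-u_0)^{-1}\le2$, and so $n\log c\le16K$.

The function $\Lambda$ is an envelope. Indeed, $\log(p_1/p_0)(x)>\Lambda(u)$ forces $x<u$, while $\log(p_0/p_1)\le\log2<1$. Take $\Pi_k$ to be the point mass at $p_k$, and write $\mathrm P_k$ for the corresponding sampling law.

Under $\mathrm P_1$, a Chernoff bound shows that the $j$th order statistic exceeds $8j/n$ with probability at most $e^{-3j}$, for $j\le K$. Under $\mathrm P_0$, $e^L$ has mean one. With $M=20+16\varepsilon$, we obtain
$$
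\mathrm P_1\{L\ge\Psi(n/8)-16K\}\ge0.94,\qquad \mathrm P_0(L>M)\le e^{-M}.
$$
Let $\Delta=\{\Psi(n/8)-16K-M\}/2$, which is the threshold in the statement. Suppose that $\mathrm P_k(|H-L|\ge\Delta)<e^{-M}$ for both $k$. Then
$$
\mathrm P_1(H>M+\Delta)>0.9,\qquad \mathrm P_0(H>M+\Delta)<2e^{-M}.
$$

The total variation distance between $p_0$ and $p_1$ is at most $u_0$. Couple the two samples coordinatewise. By a Chernoff bound, they differ in more than $16K$ places with probability at most $e^{-8K/3}<0.07$. Applying Definition 1 at most $16K$ times, and using $K\varepsilon\le1+\varepsilon$, we get
$$
0.9<e^{16+16\varepsilon}\cdot2e^{-M}+0.07=2e^{-4}+0.07,
$$
which is false. ∎

For the remark following the theorem, take $\Lambda(u)=1+\log(1/u)/(2\lambda)$ in this construction. The two nontrivial integrals in (2.1) are at most $1+2e^\lambda\sqrt{u_0}$ and $(1-u_0)^{-\lambda}$. For $\varepsilon\le1$ and $n\varepsilon\to\infty$, both bounds tend to one, while $\Psi(n/8)\asymp\log(n\varepsilon)/\varepsilon$.

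**Proof of Corollary 2.2.1.** Under (i), $\Psi(48n/\alpha)\le K\Lambda(\alpha/(48n))=o(n)$ for each fixed $\alpha$. Apply Theorem 2.2(a) with $\alpha_n\to0$ sufficiently slowly.

Under (ii), Theorem 2.2(b) forces $\Lambda(8/n)\le\Psi(n/8)=o(n)$. Since $\Lambda$ is monotone, (i) follows. ∎

### S2 Proofs of the results in Section 3

**Preliminaries.** Put $\|e\|_C=\max_{c,c'\in C}e^\top(c'-c)$. This is a norm on $\mathbb R^p$, because $C$ lies in no affine hyperplane.

Apply (A1) and a Chernoff bound to a $\rho$-net of $C$ with $O(\rho^{-p})$ points. With probability tending to one:

> (E) Every $Y_i$ is within $\rho$ of $C$, and every ball of radius $2\rho$ centred in $C$ contains at least $h^5/2$ of the $Y_i$.

On (E), uniformly in $e$, the extremes of $e^\top Y_i$ are within $2\rho|e|$ of the extremes of $e^\top c$ over $C$. Taking $e=J_n^{-\top}v$ gives
$$
W_n=\{1+O(\rho)\}\|e\|_C,\qquad W_n\ge|v|\,(\log n)^{-O(1)},\qquad \max_i|T(X_i)|\le(\log n)^{O(1)}. \tag{S.2}
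$$

**Proof of Theorem 3.1(a).**

*Privacy.* Step 1 releases a statistic of sensitivity $2ph$, and step 3 releases one of sensitivity $2$. Each uses budget $\varepsilon/h$. Given their outputs, the sum in step 4 has sensitivity $b-a$, so that step uses $\varepsilon-2\varepsilon/h$.

*Choice of noise.* Let $\nu'$ be the convolution of $\nu$ with $\mathrm{Laplace}(0,2/\varepsilon)$. Then $\nu'\in\mathcal N_{\varepsilon/2}$. Restricting the Laplace variable to $[-1,1]$ shows that $\nu'\ge c_0\nu$ for a constant $c_0\in(0,1)$.

For $\vartheta\in(0,1)$, put $\nu^\vartheta=(1-\vartheta)\nu+\vartheta\nu'$. Then $\nu'\ge c_0\nu^\vartheta$, and for $|s|\le1$,
$$
\begin{aligned}
\nu^\vartheta(E)&\le e^\varepsilon\nu^\vartheta(E+s)-\vartheta(e^\varepsilon-e^{\varepsilon/2})\,\nu'(E+s)\\
&\le\{e^\varepsilon-c_0\vartheta(e^\varepsilon-e^{\varepsilon/2})\}\,\nu^\vartheta(E+s).
\end{aligned}
$$
Taking $\vartheta=h^{-1/2}$ gives laws $\nu_n\in\mathcal N_{\varepsilon-2\varepsilon/h}$ for large $n$, with $\nu_n\Rightarrow\nu$. For the finitely many remaining $n$, use Laplace noise.

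*Accuracy.* The following statements hold with probability tending to one. By (S.2), nothing is clipped in step 1, and $|\tilde S-S|\le h^3=n^{o(1)}$. By (A2), $|\tilde v-v|\le n^{-\gamma}|v|$.

Let $R$ be the range of the $y_i$. Apply (E) with $e=J_n^{-\top}u$. It gives $R\ge(\log n)^{-O(1)}$, and it shows that at least $h^5/2$ of the $y_i$ lie within $O(\rho R)$ of each extreme.

There are $\lceil2h^2\rceil$ intervals, each of length at most $1/h=O(\rho R)$. So, near each extreme, some interval holds at least $2h^2$ points. The largest noise in step 3 is $O_p(h\log h)=o_p(h^2)$. These two intervals are therefore selected, and no empty interval is selected.

The endpoints of the convex hull are thus within $O(\rho R)$ of the extremes. After the extension by $\sqrt\rho$, the interval $[a,b]$ contains every $y_i$, and $b-a=\{1+o(1)\}R$. Consequently,
$$
H=f_n(\tilde S)+\tilde v^\top(S-\tilde S)+|\tilde v|(b-a)\xi .
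$$
By (A2) and (S.2), the sum of the first two terms differs from $f_n(S)$ by at most $2n^{-\gamma}|v|h^3=o(W_n)$. They also give $|\tilde v|R=\{1+o(1)\}W_n$. Hence $(H-L)/W_n=\{1+o_p(1)\}\xi+o_p(1)$. ∎

**Proof of Theorem 3.1(b).** The idea is to move one record between two parts of the sample. This shifts $L$ by a prescribed amount while barely changing the law of the data.

*Step 1: the move.* Fix distinct $c,c'\in C$. For large $n$, the closed balls of radius $\rho$ about them are disjoint. Let $\pi,\pi'$ be their probabilities under the law of $Y_1$, and let $N,N'$ count the observations in them.

Choose uniformly one observation in the first ball. Replace it by an independent draw from $P_n$ conditioned on the second ball. Call the new sample $\mathbf X'$, and put $\mathbf X'=\mathbf X$ if $N=0$.

Sum over the index that was replaced. The part of the law of $\mathbf X'$ on which a move occurs has density
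$$
\frac{N'(\mathbf x)}{\pi'}\cdot\frac{\pi}{N(\mathbf x)+1}
$$
with respect to $P_n^{\otimes n}$. Since $n\pi,n\pi'\to\infty$, this density tends to one in probability. The total variation distance between the laws of $\mathbf X$ and $\mathbf X'$ is at most the expected positive part of one minus the density. It therefore tends to zero.

*Step 2: the effect on $L$.* Define
$$
e(\mathbf x)=J_n^{-\top}\nabla f_n(S(\mathbf x)),\qquad \bar e(\mathbf x)=\frac{e(\mathbf x)}{\|e(\mathbf x)\|_C},\qquad Z(\mathbf x,y)=\frac{y-L(\mathbf x)}{\|e(\mathbf x)\|_C},
$$
with arbitrary values where these expressions are undefined.

The move changes $S$ by $J_n^{-1}\{c'-c+O(\rho)\}$, whose norm is at most a power of $\log n$. By (A2), with probability tending to one,
$$
|e(\mathbf X')-e(\mathbf X)|=o(|e(\mathbf X)|),\qquad 
\frac{L(\mathbf X')-L(\mathbf X)}{\|e(\mathbf X)\|_C}=\bar e(\mathbf X)^\top(c'-c)+o(1).
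$$
On that event,
$$
Z(\mathbf X,y)=\{1+o(1)\}Z(\mathbf X',y)+\bar e(\mathbf X')^\top(c'-c)+o(1), \tag{S.3}
$$
where the $o(1)$ terms do not depend on $y$.

*Step 3: privacy.* Let $\varphi\ge0$ be continuous on the compact space $[-\infty,\infty]\times\{e:\|e\|_C=1\}$. Put
$$
\Phi(\mathbf x,y)=\varphi\big(Z(\mathbf x,y),\bar e(\mathbf x)\big),\qquad 
\Phi'(\mathbf x,y)=\varphi\big(Z(\mathbf x,y)+\bar e(\mathbf x)^\top(c'-c),\bar e(\mathbf x)\big).
$$
By (S.3) and uniform continuity, $\sup_y|\Phi(\mathbf X,y)-\Phi'(\mathbf X',y)|\to0$ in probability. Use, in turn, privacy conditionally on $(\mathbf X,\mathbf X')$, this convergence, and Step 1:
$$
\begin{aligned}
\mathrm E\,\Phi(\mathbf X,H(\mathbf X))&\le e^\varepsilon\,\mathrm E\,\Phi(\mathbf X,H(\mathbf X'))\\
&=e^\varepsilon\,\mathrm E\,\Phi'(\mathbf X',H(\mathbf X'))+o(1)\\
&=e^\varepsilon\,\mathrm E\,\Phi'(\mathbf X,H(\mathbf X))+o(1).
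\end{aligned}
$$

*Step 4: the limit.* Take a subsequence along which $(H-L)/W_n\Rightarrow\nu$. By compactness, pass to a further subsequence along which $(Z(\mathbf X,H(\mathbf X)),\bar e(\mathbf X))\Rightarrow(Z_\infty,e_\infty)$. By (S.2), $Z_\infty$ has law $\nu$. Step 3 gives, for all $c,c'\in C$,
$$
\mathrm E\,\varphi(Z_\infty,e_\infty)\le e^\varepsilon\,\mathrm E\,\varphi\big(Z_\infty+e_\infty^\top(c'-c),e_\infty\big).
$$

Let $\nu_e$ be the conditional law of $Z_\infty$ given $e_\infty=e$. Take $\varphi$ of product form. For almost every $e$,
$$
\int\psi(z)\,\nu_e(dz)\le e^\varepsilon\int\psi\big(z+e^\top(c'-c)\big)\,\nu_e(dz).
$$
This holds simultaneously for countable dense families of continuous $\psi\ge0$ and of $c,c'\in C$. By continuity it holds for all of them.

Since $C$ is connected and $\|e\|_C=1$, the number $e^\top(c'-c)$ takes every value in $[-1,1]$. Thus each such $\nu_e$ satisfies the asserted inequalities. Averaging over $e$ proves them for $\nu$.

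Finally, either $\nu$ has mass at $\pm\infty$ or $\nu\in\mathcal N_\varepsilon$. In both cases, (1.3) and the portmanteau theorem give the bound on the mean error. ∎

**Proof of Theorem 3.2.**

*Assumption (A1).* Write $X_i=\mu_n+\Sigma_n^{1/2}Z_i$, with $Z_i$ standard normal in $\mathbb R^d$, and put $r=\sqrt{2\log n}$. Then $Y_i=T(Z_i/r)$ is an invertible affine function of $T(X_i)$, and the norm bounds in (A1) hold.

Let $C$ be the image of the unit ball under $T$. It is compact and connected. It lies in no hyperplane, since a nonconstant polynomial is not constant on a ball. With probability tending to one, $\max_i|Z_i|\le r+1$. As $1/r=o(\rho)$, the first condition of (A1) holds.

There is a constant $c_1>0$ such that, for every $c\in C$, the set $\{z:|T(z)-c|\le\rho\}$ contains a ball of radius $c_1\rho$ lying inside $\{|z|\le1-c_1\rho\}$. Hence
$$
n\,\mathrm P(|Y_1-c|\le\rho)\gtrsim(\rho r)^d\,n^{1-(1-c_1\rho)^2}\ge\exp\{c_1(\log n)^{3/4}\}.
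$$
For large $n$ this exceeds any constant multiple of $h^5$.

*Assumption (A2).* Write (1.1) or (1.2) as $L=G_n(Q)$. The respective derivatives are
$$
G_n'(q)=\frac{gn}2\Big(1+\frac2{k+gnq}\Big),\qquad 
G_n'(q)=\frac{g(k+k'+2)}{2(1-gq)}+\frac{k'g}{k+k'gq}.
$$
Both are positive, and $q|G_n''(q)|/G_n'(q)$ is bounded uniformly in $n$. In the second case we restrict to $q$ bounded away from one, as we may.

In each test, $Q=|w(S/n)|^2$ for a smooth $\mathbb R^k$-valued function $w$. For $z$ and $\chi^2$, $w$ is the sample mean. For $t$, it is $\bar X/(\overline{X^2})^{1/2}$. For $F$, it is the vector of sample correlations between the response and the whitened covariates.

Near the limiting moments, the derivative of $w$ has rank $k$. To see this, vary the mean in the first two cases and the covariate–response moments in the third. It follows that $|\nabla Q|\asymp|w|$.

The central limit theorem and the delta method give a nondegenerate normal limit for $\sqrt n\{w(S/n)-w(\mathrm E\,T(X_1))\}$. Therefore $|w(S/n)|\ge n^{-0.6}$ with probability tending to one.

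On that event, a change of at most $n^{0.1}$ in $S$ changes $w$ by $O(n^{-0.9})$. It thus changes $Q$, $\nabla Q$ and $G_n'(Q)$ by relative amounts $O(n^{-0.3})$. Since $\nabla f_n=n^{-1}G_n'(Q)\nabla Q$, (A2) holds with $\gamma=0.1$.

*The scale.* Put $c_n=2G_n'(Q)/n$. Up to a factor $1+o_p(1)$,
$$
c_n=1+\frac2{k+nQ}\quad(z,\chi^2),\qquad c_n=\frac1{1-Q}+\frac2{k+nQ}\quad(t,F).
$$
By (S.2), $W_n$ is asymptotic to the range of $x\mapsto v^\top T(x)$ on the ellipsoid $\{\mu_n+\Sigma_n^{1/2}z:|z|\le r\}$. We compute this function up to an additive constant.

For $z$ and $\chi^2$, the function is $c_n\bar X^\top x$. Hence $W_n\sim c_n\sqrt{8Q\log n}$.

For $t$, the function is
$$
\tfrac12c_n\big(2\sqrt Q\,y-Qy^2\big),\qquad y=\pm x/(\overline{X^2})^{1/2}.
$$
The variable $y$ ranges over an interval with centre $O_p(1)$ and half-length $\{1+o_p(1)\}r\sqrt{1-Q}$. In general, therefore, $W_n\asymp\sqrt{Q\log n}+Q\log n$. If $Q\log n\to0$, then $W_n\sim c_n\sqrt{8Q\log n}$. If $Q$ has a positive limit, then $W_n\sim c_nQ(1-Q)\log n\sim Q\log n$.

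For $F$, let $y_1$ and $y_2$ be the fitted value and the residual at $x$, each standardized by its sample mean and variance. Recall that $1-Q$ is the ratio of residual variance to response variance. Differentiating this ratio shows that the function is
$$
\tfrac12c_n(1-Q)\Big\{Qy_1^2+2\sqrt{Q(1-Q)}\,y_1y_2-Qy_2^2\Big\}.
$$
The quadratic form in braces has eigenvalues $\pm\sqrt Q$. The affine functions $y_1,y_2$ have sample mean zero and identity sample covariance. Since the sample moments are consistent, $(y_1,y_2)/r$ maps the ellipsoid onto a set within $o_p(1)$ of the unit disc. Hence $W_n\sim2c_n(1-Q)\sqrt Q\,\log n$.

Under $\mathrm H_0$ we have $nQ=O_p(1)$. Under a fixed alternative, $Q$ tends to $\delta^2$ for $z$ and $\chi^2$, and to $\delta^2/(1+\delta^2)$ for $t$ and $F$. Substitution gives the table. ∎

**Proof of Corollary 3.2.1.** Theorem 3.1(a) gives $H-L=O_p(W_n)$. Parts (i) and (ii) follow from the table and from (1.1)–(1.2).

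For (iii), note that $c_n\asymp1$ with probability tending to one. Also, $\sqrt Q$ is within $O_p(n^{-1/2})$ of its population value, which has order $\delta_n$. By the formulas above, $W_n\to0$ in probability under the stated condition, and then $H-L\to0$.

If the condition fails, then along a subsequence $W_n$ exceeds a positive constant with probability tending to one. A release with $H'-L\to0$ would then have $(H'-L)/W_n\to0$. This contradicts Theorem 3.1(b), because a point mass is not in $\mathcal N_\varepsilon$. ∎

**Proof of Corollary 3.1.1.** Let $q_0,q_1$ be mixtures of model densities. The gradient of $\log(q_1/q_0)$ is a difference of two posterior means, so its norm is at most $D$. Its mean under $p_\theta$ is $\mathrm{KL}(p_\theta\|q_0)-\mathrm{KL}(p_\theta\|q_1)$. By convexity, each divergence lies in $[0,D^2/2]$.

The Gaussian concentration inequality states that a $D$-Lipschitz function of a standard normal vector deviates from its mean by more than $y$ with probability at most $2e^{-y^2/(2D^2)}$. So Lemma S1 applies, with every $b_j$ equal to
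$$
b=D^2/2+D\sqrt{2\log(16n/\alpha)} .
$$
Take $\alpha=1/\log n$, and release $H=\hat L+2b\xi$ with $\xi\sim\nu$. With probability at least $1-\alpha/2$, we have $H-L=2b\xi$. Moreover, $2b\sim D\sqrt{8\log n}$. This proves the first claim.

For $d=1$ and point priors at distance $D$, $L=\pm D\sum_iX_i+\text{constant}$. Take $T(x)=x$ and $C=[-1,1]$. Assumption (A1) holds as in the proof of Theorem 3.2, and (A2) is immediate. Since $W_n\sim D\sqrt{8\log n}$, Theorem 3.1(b) proves the second claim. ∎
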